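# A Square-Root Law for Bagged Regression Trees in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of bagging for a single split explains a variance reduction by a constant factor. We show that for nested splits the factor is unbounded. The setting is regression on one continuous covariate, with bounded errors and a smooth regression function that has positive slope and nondegenerate population splits. The tree is greedy CART, with splits and leaf values computed from the same data. Its depth $K$ tends to infinity, and it has at most a small multiple of $(n/\log n)^{1/3}$ leaves. We prove that bootstrap bagging, as well as subagging with a fixed fraction, divides the integrated variance by a factor of exact order $\sqrt K$.

For the largest trees in this range the mean squared error improves by the same factor, from order $(\log n/n)^{2/3}$ to order $n^{-2/3}(\log n)^{1/6}$. The reason is that each split inherits the cube-root errors of its ancestors. Two resampled trees drift apart like random walks, and they respond to the same noise only when they meet.

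## 1 Introduction

Regression trees are the standard example of a predictor that gains from bagging [Breiman, 1996]. The size of the gain for greedy trees is much less well understood. We determine its order, as a function of depth, in the one-dimensional setting in which Bühlmann and Yu (2000) analyzed a single split.

The data are $Y_i=f(X_i)+\varepsilon_i$ $(i=1,\dots,n)$, with $X_i\in[0,1]$.

**Definition 1.1** *[Tree of depth $K$]. Start with the node $[0,1]$. Split each node so as to minimize the residual sum of squares of a fit by two constants, and repeat for $K$ levels [Breiman et al., 1984]. The predictor $\hat\theta_n(x)$ is the mean response in the leaf containing $x$. Fixed rules break ties and place a split between two neighboring covariate values. A node with only one covariate value is not split.*

**Definition 1.2** *[Aggregation]. A resample consists of $n$ draws with replacement [bagging], or of $\lfloor\alpha n\rfloor$ draws without replacement for a fixed $0<\alpha<1$ [subagging]. If $\hat\theta_n^*$ is the tree grown on a resample, the aggregated predictor is $\hat\theta_{n;B}=\mathbb E^*[\hat\theta_n^*]$.*

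We compare predictors by
$$\mathrm{IVar}(\hat\theta)=\int_0^1\mathrm{Var}(\hat\theta(x))\,dx,\qquad \mathrm{MSE}(\hat\theta)=\int_0^1\mathbb E(\hat\theta(x)-f(x))^2dx.$$

Bühlmann and Yu (2000) found that a split point fluctuates on the scale $n^{-1/3}$, and bounded the variance of a subagged stump on that scale. They left the analysis of the bootstrap open. For larger trees they argued heuristically that the relative gain is about that of a stump [their section 3.4]. Banerjee and McKeague (2007) corrected the limit law of the first split.

Other work addresses different aspects of the problem. Buja and Stuetzle (2006) and Friedman and Hall (2007) treat smooth statistics, and Soloff et al. (2024) prove leave-one-out stability. The consistency theorems of Scornet et al. (2015) and Klusowski and Tian (2024) cover greedy trees but do not separate the ensemble from its members. Such a separation is known for partitions drawn independently of the responses [Arlot and Genuer, 2014; Mourtada et al., 2020]. For CART, Revelas et al. (2024) observe in simulations that the gain increases with the number of splits.

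Our assumptions, stated in section 3, are bounded errors, a smooth $f$ with $f'>0$, and nondegenerate population splits. Under them we prove that
$$\frac{\mathrm{IVar}(\hat\theta_{n;B})}{\mathrm{IVar}(\hat\theta_n)}\asymp\frac1{\sqrt K}\qquad\text{if } K\to\infty,\quad 2^K\le c\,(n/\log n)^{1/3}.$$
Bagging thus removes all but a vanishing fraction of the variance, although a bootstrap sample contains most of the observations. Near the upper end of this range it also removes the leading bias. To our knowledge, an unbounded gain of known order has not been established before for bootstrap bagging of greedy trees in this model.

Three earlier ideas enter the argument. The bootstrap of a cube-root estimator is governed by a sum of two Brownian motions [Abrevaya and Huang, 2005; Sen et al., 2010]. The conditional mean of a $j$-step random walk in a space-time random environment has variance of order $\sqrt j$, which one sees by running two walks in the same environment [Ferrari and Fontes, 1998; Balázs et al., 2006]. Finally, averaging over shifts of a grid removes the leading bias of a histogram [Scott, 1985]. We show that CART itself generates such a walk and such shifts, and we prove the estimates that connect them.

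Section 2 derives the square-root law in a limit model. Section 3 contains the results for trees, and section 4 concludes. The proofs are in section 5.

We write $L=\log n$ and $\delta=n^{-1/3}$. The constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $f$, the error law and the resampling scheme. Statements about trees are for sufficiently large $n$.

## 2 Bagging a chain of splits: the limit model

### 2.1 One split

Let $W,W',W''$ be independent two-sided standard Brownian motions, let $0<\rho\le1$, and put
$$W^*=\sqrt\rho\,W+\sqrt{1-\rho}\,W',\qquad W^{**}=\sqrt\rho\,W+\sqrt{1-\rho}\,W''.$$
Here $W$ represents the data and $W',W''$ represent two resamples. A split aimed at $\mu$ lands at
$$V^*(\mu)=\operatorname{argmax}_s\{W^*(s)-(s-\mu)^2\}=\mu+\xi^*(\mu),\tag{2.1}$$
where we take the largest maximizer. Define $V^{**},\xi^{**}$ likewise. We omit stars when only one resample is involved.

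The map $V$ is nondecreasing and $(\xi^*,\xi^{**})$ is stationary. The variable $\xi(0)$ has a symmetric density, and $\mathbb P[|\xi(0)|>r]\le Ce^{-cr^3}$ [Groeneboom, 1989]. Consequently
$$\mathbb EV(\mu)=\mu,\qquad \mathbb E|V(\mu)-V(\mu')|=|\mu-\mu'|,\tag{2.2}$$
and
$$p(\omega):=1-|\mathbb Ee^{i\omega\xi(0)}|^2\asymp\min(1,\omega^2).$$

**Lemma 2.1** *There are functions $S_\omega\ge0$ such that*
$$\Gamma_\omega(d):=\mathbb Ee^{i\omega(\xi^*(d)-\xi^{**}(0))}-(1-p(\omega))=\int e^{i\eta d}S_\omega(\eta)\,d\eta.$$
*They satisfy (i) $S_\omega\le Cp(\omega)$; (ii) $\int S_\omega\le\rho\,p(\omega)$; and (iii) $S_\omega(\eta)\ge c\omega^2$ when $|\omega|$ and $|\eta|$ are sufficiently small.*

Proof: See section 5.

### 2.2 Nested splits

Let $Z_j=(A_j,B_j)$ be the displacements of the two ends of a node after $j$ splits. The next split is aimed at the midpoint, so its displacement is $V_j((A_j+B_j)/2)$, with a fresh copy $V_j$ of (2.1). This value replaces $B_j$ if we pass to the left child and $A_j$ if we pass to the right child.

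Run two such chains $Z_j^*,Z_j^{**}$ along the same branch, using independent copies of the pair $(V^*,V^{**})$ at successive steps. We assume that $Z_0^*,Z_0^{**}$ are independent of these copies and conditionally i.i.d. given some $\sigma$-field. Let $b^2$ bound the variances of their coordinates. For $u\in\mathbb R^2$ put
$$\psi_j(u)=\operatorname{ave}\mathbb Ee^{iu\cdot(Z_j^*-Z_j^{**})},\qquad \chi_j(u)=\operatorname{ave}|\mathbb Ee^{iu\cdot Z_j}|^2,$$
where the average is over the $2^j$ branches. Then $1-\chi_j$ is the average variance of $e^{iu\cdot Z_j}$, and $\psi_j-\chi_j$ is that of its bagged version. In particular $0\le\chi_j\le\psi_j\le1$.

**Proposition 2.1** *There is $s_0>0$ such that the following holds for $j\ge1$, $b^2\le\sqrt j$, and $u=s(1-z,z)$ with $s\in\mathbb R$, $0\le z\le1$.*

*(i) We have $\chi_j(u)\le e^{-c\min(1,s^2)j}$ and $1-\chi_j(u)\asymp\min(s^2j,1)$. If $|s|\le s_0$, then $\chi_j(u)\ge(1-s^2b^2)e^{-Cs^2j}$.*

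*(ii) If $\rho<1$, then*
$$\psi_j(u)-\chi_j(u)\lesssim j^{-1/2}\min(s^2j,1),$$
*with a matching lower bound when $|s|\le s_0$.*

Proof: See section 5.

Bagging therefore divides the variance by at least a multiple of $\sqrt j$ at every frequency. Informally, the two chains are about $\sqrt j$ apart after $j$ steps. Their next increments are correlated only if their distance is of order one, which has probability of order $j^{-1/2}$.

## 3 Bagging trees of growing depth

### 3.1 Cube-root asymptotics for nested splits

(A1) The $X_i$ are i.i.d. uniform on $[0,1]$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$ and bounded, with mean zero and variance $\sigma^2>0$.

(A2) $f\in C^4[0,1]$ and $f'>0$ on $[0,1]$.

Other continuous designs are covered when (A2), and (A3) below, hold after the probability integral transform.

For a function $H$ write $H(a,b)=H(b)-H(a)$, and for $a<c<b$ put
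$$\Delta_H(a,b;c)=\sqrt{\frac{(c-a)(b-c)}{b-a}}\left(\frac{H(c,b)}{b-c}-\frac{H(a,c)}{c-a}\right).$$
With $F(x)=\int_0^xf$, the population gain from splitting $(a,b)$ at $c$ is $\Delta_F(a,b;c)^2$. The *population tree* starts from $(0,1)$, at level zero, and always splits at a maximizer.

(A3) In each node of the population tree, $\Delta_F(a,b;\cdot)$ has a unique maximizer, with negative second derivative there.

Under (A2), this is automatic for all but finitely many nodes. It holds for every node if $\sup f'''<24\inf f'$, and hence for linear and quadratic $f$ [see the proof of Lemma 5.1].

For a node $v$, let $(a_v,b_v)$ be its population interval, $w_v$ its length and $c_v$ its population split. Let $c_v+\delta U_v$ be the split at the same position in the fitted tree, with $U_v=0$ if there is none. Let $v^-,v^+$ be the ancestors whose splits form the left and right ends of $v$. The end points $0$ and $1$ have displacement zero.

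Put $\rho=1/2$ for the bootstrap and $\rho=\alpha$ for subagging. We regard the original sample as a resample with $\rho=1$, and write $\sigma_\rho=\sigma/\sqrt\rho$.

**Theorem 3.1** *[Inheritance of split errors]. Assume (A1)–(A3). There are numbers $\lambda_v,\lambda'_v$ and $\gamma_v\asymp1$ which, for $v$ of level $j$, satisfy*
$$\lambda_v,\ \lambda_v'=\tfrac12+O(2^{-j}),\qquad \gamma_v=(4\sigma_\rho/f'(c_v))^{2/3}+O(2^{-j}),$$
*and which have the following property. Let $2^{-J}\ge\delta L^{20}$. The data, two conditionally independent resamples, and independent copies $(V_v^*,V_v^{**})$ of $(V^*,V^{**})$ can be constructed on one probability space so that, for each resample, the solution of*
$$M_v=\gamma_vV_v\big((\lambda_vM_{v^-}+\lambda'_vM_{v^+})/\gamma_v\big)\tag{3.1}$$
*satisfies $\mathbb E|U_v-M_v|\lesssim L^{-2}$ for all nodes of level less than $J$.*

Proof: See section 5.

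**Remark 3.1.** The inherited term $\lambda_vM_{v^-}+\lambda_v'M_{v^+}$ is absent from Fact 3.1 of Bühlmann and Yu (2000). Their argument holds the node means at their population values, the same step that Banerjee and McKeague (2007) corrected for the first split.

### 3.2 Variance and mean squared error

Put $h=2^{-K}$ and $t=h/\delta$. Thus $t$ measures the length of a leaf in units of the fluctuation of one split.

**Theorem 3.2** *[Square-root law]. Assume (A1)–(A3), and use either scheme of Definition 1.2. There is a constant $C_0$ such that, if $K=K_n\to\infty$ and $h\ge C_0(L/n)^{1/3}$, then*
$$\mathrm{IVar}(\hat\theta_n)\asymp\mathrm{IVar}(\hat\theta_n^*)\asymp h^2\min(1,\sqrt K/t),\qquad \mathrm{IVar}(\hat\theta_{n;B})\asymp\frac{\mathrm{IVar}(\hat\theta_n)}{\sqrt K}.$$
*Moreover $\mathrm{MSE}(\hat\theta_n)\asymp h^2$, while*
$$ch^2\big(K^{-1/2}+e^{-CK/t^2}\big)\le\mathrm{MSE}(\hat\theta_{n;B})\le Ch^2\big(K^{-1/2}+e^{-cK/t^2}\big).$$

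Proof: See section 5.

**Corollary 3.1** *Under the conditions of Theorem 3.2, the ratio $\mathrm{MSE}(\hat\theta_{n;B})/\mathrm{MSE}(\hat\theta_n)$ tends to zero if and only if $t=o(\sqrt K)$. It is of order $K^{-1/2}$ when $t^2\le cK/\log K$. If in addition $2^K\asymp(n/\log n)^{1/3}$, then*
$$\mathrm{MSE}(\hat\theta_n)\asymp n^{-2/3}(\log n)^{2/3},\qquad \mathrm{MSE}(\hat\theta_{n;B})\asymp n^{-2/3}(\log n)^{1/6}.$$

Proof: Compare the two terms in the bounds of Theorem 3.2. In the last case $K\asymp L$ and $t\asymp L^{1/3}$. □

Irrelevant covariates do not change these orders.

**Corollary 3.2** *Add at most $n^\gamma$ continuous covariates, each independent of $(X,\varepsilon)$, and let CART search over all coordinates. Theorem 3.2 remains true, with integrals taken over the covariate distribution and $C_0$ depending also on the fixed number $\gamma$.*

Proof: See section 5.

### 3.3 Discussion

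The quantity $\mathrm{IVar}(\hat\theta_{n;B})$ is the integrated covariance of two resampled trees. Their correlation is therefore of order $K^{-1/2}$, without any random choice of features. An average of $N$ resampled trees has integrated variance
$$(1-N^{-1})\,\mathrm{IVar}(\hat\theta_{n;B})+N^{-1}\mathrm{IVar}(\hat\theta_n^*).$$
So $N\gtrsim\sqrt K$ trees are necessary and sufficient to reach the order of variance in Theorem 3.2.

The condition $t=o(\sqrt K)$ has a geometric meaning. Locally, the splits form a nearly regular grid with spacing of order $h$. Inherited errors shift the whole grid by about $\delta\sqrt K$. When this shift is much larger than $h$, the position of $x$ within its leaf is nearly uniform, and the staircase error averages out.

## 4 Conclusions

In the model studied here, the gain from bagging grows like the square root of the depth. Errors accumulate along a branch, and most of the accumulated error is specific to the resample. This explains the variance reduction and, for sufficiently deep trees, a reduction in bias.

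Our comparison is between a tree and its bagged version at the same depth. We do not claim a faster rate than that of an optimally tuned single tree. Trees deeper than those in Theorem 3.2, unbounded errors, and functions of several covariates are not covered.

## 5 Proofs

We treat the limit model first, then give three lemmas about trees. The proof of Theorem 3.2 comes last.

### Proof of Lemma 2.1

The function $\Gamma_\omega$ is the covariance function of the stationary process $\mu\mapsto\mathbb E[e^{i\omega\xi^*(\mu)}|W]$. It is positive definite, and continuous by (2.2).

Let $\xi_r$ be defined as in (2.1) with the restriction $|s-\mu|\le r$. For $r=|d|/2$, the variables $\xi_r^*(d)$ and $\xi_r^{**}(0)$ are independent. Also $|\xi-\xi_r|\le2|\xi|\mathbb 1_{[|\xi|>r]}$. The tail bound for $\xi$ and the inequality $|e^{i\omega y}-1|\le\min(2,|\omega y|)$ give
$$|\Gamma_\omega(d)|\lesssim\min(1,\omega^2)e^{-c|d|^3}.$$
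Fourier inversion now gives $S_\omega\ge0$ and (i).

Conditioning on $W$ multiplies the variance of the $k$th Wiener chaos component of a functional of $W^*$ by $\rho^k$. Hence $\int S_\omega=\Gamma_\omega(0)\le\rho p(\omega)$, which is (ii).

By dominated convergence, as $(\omega,\eta)\to0$,
$$2\pi S_\omega(\eta)/\omega^2\to I:=\int\mathrm{Cov}(\xi^*(y),\xi^{**}(0))\,dy.$$
Let $\Lambda(\mu)$ be the maximum value in (2.1). The convex function $\Lambda(\mu)+\mu^2$ has right derivative $2V^*(\mu)$, so $2\int_0^T\xi^*=\Lambda(T)-\Lambda(0)$. The variable $\Lambda(T)-W^*(T)$ has the law of $\Lambda(0)$, which has finite variance. Thus $2\int_0^T\mathbb E[\xi^*(\mu)|W]\,d\mu-\sqrt\rho\,W(T)$ is bounded in $L^2$. Taking variances and dividing by $T\to\infty$ gives $4I=\rho>0$. This proves (iii). □

### Proof of Proposition 2.1

*Step 1: recursions.* For the left and right child, respectively, put
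$$P_\ell u=(u_1+u_2/2,\ u_2/2),\quad\omega_\ell=u_2;\qquad P_ru=(u_1/2,\ u_2+u_1/2),\quad\omega_r=u_1.$$
For the child $e$ we have $u\cdot Z_{i+1}=P_eu\cdot Z_i+\omega_e\xi_i((A_i+B_i)/2)$. Condition on $Z_i^*,Z_i^{**}$ and apply Lemma 2.1. This gives
$$\chi_{i+1}(u)=\tfrac12\sum_e(1-p(\omega_e))\chi_i(P_eu),\tag{5.1}$$
$$\psi_{i+1}(u)=\tfrac12\sum_e\big\{(1-p(\omega_e))\psi_i(P_eu)+R_{i,e}(u)\big\},\tag{5.2}$$
where
$$R_{i,e}(u)=\int\psi_i\big(P_eu+(\eta/2,\eta/2)\big)S_{\omega_e}(\eta)\,d\eta.$$
Both maps $P_e$ preserve $s=u_1+u_2$, and they map the segment $\Theta_s=\{s(1-z,z):0\le z\le1\}$ into itself. For a suitable $0<c_1<1$ and all $u$,
$$\tfrac12\sum_ep(\omega_e)\ge g(s):=c_1\min(1,s^2).$$
On $\Theta_s$ we also have $p(\omega_e)\lesssim g(s)$.

Iterating (5.1), with $1-s^2b^2\le\chi_0\le1$ on $\Theta_s$, gives both bounds on $\chi_j$ in (i). By stationarity, each increment $\xi_i((A_i+B_i)/2)$ is independent of $Z_i$. Hence on every branch $\mathrm{Var}(u\cdot Z_i)\lesssim s^2(b^2+i)$ for $u\in\Theta_s$. Since $|\mathbb Ee^{iY}|^2\ge1-\mathrm{Var}(Y)$, the rest of (i) follows.

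*Step 2: the interaction term.* Let $\rho<1$. We claim that for all $u\in\mathbb R^2$ and $i\ge0$,
$$\psi_i(u)\le D_1(i+1)^{-1/2}+D_2e^{-g(s)i}.\tag{5.3}$$
By Lemma 2.1(i) and (ii), there is $C_2$ such that
$$\int e^{-g(s+\eta)i}S_\omega(\eta)\,d\eta\le C_2\,p(\omega)(i+1)^{-1/2}.$$
Choose
$$\rho'=(1+\rho)/2,\qquad D_2=e^{1/(1-\rho')},\qquad D_1=C_2D_2/(\rho'-\rho).$$
The claim is trivial for $i=0$. If it holds for $i$, then Lemma 2.1(ii) gives
$$R_{i,e}(u)\le\rho'D_1\,p(\omega_e)(i+1)^{-1/2}.\tag{5.4}$$
Writing $g=g(s)$, we obtain from (5.2)
$$\psi_{i+1}(u)\le(1-(1-\rho')g)D_1(i+1)^{-1/2}+(1-g)D_2e^{-gi}.$$
If $(1-\rho')g\ge1/(i+1)$, this implies (5.3) for $i+1$, because $i^2(i+2)\le(i+1)^3$. Otherwise $D_2e^{-g(i+1)}\ge1$, and there is nothing to prove. So (5.3) and (5.4) hold for all $i$.

*Step 3: upper bound.* Let $\overline y_i=\sup_{\Theta_s}(\psi_i-\chi_i)$. Subtracting (5.1) from (5.2) and using (5.4),
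$$\overline y_{i+1}\le(1-g)\overline y_i+Cg(i+1)^{-1/2},\qquad \overline y_0\le\min(1,s^2b^2)\lesssim g\sqrt j.$$
Therefore
$$\overline y_j\lesssim g\sqrt j\,e^{-gj}+\sum_{i<j}ge^{-g(j-1-i)}(i+1)^{-1/2}\lesssim\min(g\sqrt j,\ j^{-1/2}),$$
as one sees by dividing the sum at $j/2$.

*Step 4: lower bound.* Let $\lfloor j/2\rfloor\le i<j$. The difference $B_i-A_i$ is halved at each step and receives an independent increment $\pm\xi$. Its variance is thus at most $4^{1-i}b^2+C=O(1)$. For $u\in\Theta_s$, write $P_eu=s(1-z',z')$. Then
$$\big(P_eu+(\eta/2,\eta/2)\big)\cdot Z_i=(s+\eta)\frac{A_i+B_i}2+s(z'-\tfrac12)(B_i-A_i)$$
has variance $O((s+\eta)^2j+s^2)$.

For small $s_0$, this variance is at most $1/2$ when $|s|\le s_0$ and $|s+\eta|\le s_0/\sqrt j$. For such $\eta$ we have $\psi_i\ge\chi_i\ge1/2$ in the integral defining $R_{i,e}$. Lemma 2.1(iii) gives $R_{i,e}(u)\gtrsim\omega_e^2/\sqrt j$. Since $\omega_\ell^2+\omega_r^2\ge s^2/2$, the infimum $\underline y_i$ of $\psi_i-\chi_i$ over $\Theta_s$ satisfies
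$$\underline y_{i+1}\ge(1-Cs^2)\underline y_i+cs^2/\sqrt j.$$
Iteration from $\underline y_{\lfloor j/2\rfloor}\ge0$ gives $\underline y_j\gtrsim j^{-1/2}\min(s^2j,1)$. □

### Three lemmas about trees

For an interval $(a,b)$ write $w=b-a$ and $q(c)=\sqrt{w/((c-a)(b-c))}$. Call $c$ *central* if $\min(c-a,b-c)\gtrsim w$. Let $\mathcal N$ be the set of subintervals of $[0,1]$ whose ends are within $w_0$ of those of some population node.

**Lemma 5.1** *If $w_0>0$ is small, then for $(a,b)\in\mathcal N$ the positive function $\Delta_F(a,b;\cdot)$ has a unique maximizer $c^0=c^0(a,b)$. Uniformly over $\mathcal N$, this point is central and*
$$\Delta_F(a,b;c^0)\asymp w^{3/2},\qquad \Delta_F(a,b;c^0)-\Delta_F(a,b;c)\gtrsim w^{-1/2}(c-c^0)^2,\tag{5.5}$$
$$c^0=\tfrac12(a+b)+O(w^2),\qquad \partial_ac^0,\ \partial_bc^0=\tfrac12+O(w).\tag{5.6}$$
*At central points, the third partial derivatives of $\Delta_F$ are $O(w^{-3/2})$. If $v$ has level $j$ and $v'$ is a descendant of level $j'$, then $w_v\asymp2^{-j}$ and $w_{v'}=2^{j-j'}w_v(1+O(2^{-j}))$. Finally,*
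$$\kappa_v:=\frac{|\partial_c^2\Delta_F(a_v,b_v;c_v)|}{2\sigma_\rho\,q(c_v)}=\frac{f'(c_v)}{4\sigma_\rho}+O(w_v),\qquad\kappa_v\asymp1.$$

Proof: In terms of the second divided difference,
$$\Delta_F(a,b;c)=\sqrt{(c-a)(b-c)w}\;F[a,c,b].$$
The function $F[a,c,b]$ is an average of $f'/2$ over convex combinations of $a,b,c$. It is bounded away from zero and has three bounded derivatives. This gives the bound on third derivatives and the order of the maximum. It also shows that every maximizer is central. Population lengths therefore decrease geometrically.

Next,
$$\partial_c^2\log\Delta_F=-\tfrac12\{(c-a)^{-2}+(b-c)^{-2}\}+\partial_c^2\log F[a,c,b].$$
The first term is at most $-4/w^2$. The second is at most $(\sup f''')_+/(6\inf f')$, because $\partial_c^2F[a,c,b]$ is a value of $f'''/12$. This proves the remarks after (A3), and proves (5.5) for short intervals.

The maximizer solves
$$c=\tfrac12(a+b)+(c-a)(b-c)\,\partial_c\log F[a,c,b].$$
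For short intervals this equation and its derivatives give (5.6). Substitution gives the formula for $\kappa_v$. Only finitely many population nodes are not short. Near these, all the assertions follow from (A3), compactness and the implicit function theorem.

By (5.6), a child has length $\frac12w(1+O(w))$. Multiplication along a branch gives the assertions about $w_v$. □

Order the observations by their covariates. The errors remain i.i.d. Let $N_i$ be the multiplicity of observation $i$ in a resample of size $n'$, and put $y_k=\sum_{i\le k}N_i/n'$. On $(y_{k-1},y_k]$ let $Q=X_k$, and let the continuous function $H$ have slope $Y_k$, with $H(0)=0$. Put $G=H-F$.

We identify a fitted node with the interval $(y_k,y_l)$ of its observations, and call these *mass coordinates*. The mean response in a node $(a,b)$ is $H(a,b)/w$, and CART maximizes $\Delta_H^2$ over the points $y_i$ inside it. The identity
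$$\Delta_H(a,b;c)^2=\frac{H(a,c)^2}{c-a}+\frac{H(c,b)^2}{b-c}-\frac{H(a,b)^2}{w}$$
shows that $\Delta_H^2$ is convex between consecutive $y_i$. Hence the CART split also maximizes $|\Delta_H|$ over all real $c\in(a,b)$.

**Lemma 5.2** *Two conditionally independent resamples can be coupled with a planar Brownian motion $(B^*,B^{**})$, whose coordinates are standard and have correlation $\rho$, as follows. On an event $\Omega$ of probability $1-O(n^{-2})$, with $\tau=C\sqrt{L/n}$, each resample satisfies $\sup_y|Q(y)-y|\le\tau$ and, for all $a<b$,*
$$|G(a,b)|\le\tau\sqrt{b-a},\tag{5.7}$$
$$G(a,b)=\sigma_\rho n^{-1/2}B(a,b)+O\big(n^{-7/10}+\tau(b-a)\big).\tag{5.8}$$

Proof: The inequalities of Hoeffding and Bernstein apply also to sampling without replacement [Hoeffding, 1963, Theorem 4]. With probability $1-O(n^{-2})$ they give, for every set of $k$ consecutive indices,
$$\Big|\sum N_i\varepsilon_i\Big|+\Big|\sum N_i-kn'/n\Big|\lesssim\sqrt{kL}+L.$$
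They also give $\max_k|X_k-k/n|\lesssim\sqrt{L/n}$. The bound on $Q$ follows, as do $\max N_i\lesssim L$ and $k\lesssim\sum N_i+L$. Using boundedness of the errors when $\sum N_i\le L$, we obtain
$$\Big|\sum N_i\varepsilon_i\Big|\lesssim\Big(L\sum N_i\Big)^{1/2}.\tag{5.9}$$
A part of one linear piece has length $l\lesssim L/n$, and its noise contribution is $O(l)=O(\sqrt{lL/n})$. The contribution of $f\circ Q-f$ to $G(a,b)$ is $O((b-a)\sqrt{L/n})$. This proves (5.7).

For (5.8), extend or shorten each sequence of draws to a random length $\nu$. Take $\nu$ Poisson$(n)$ for the bootstrap and binomial$(n,\alpha)$ for subagging. The resulting multiplicities $\tilde N_i$ are i.i.d. Poisson$(1)$ or Bernoulli$(\alpha)$. For the original sample put $\tilde N_i=1$.

With probability $1-O(n^{-2})$ we have $\sum|N_i-\tilde N_i|=|\nu-n'|\lesssim\sqrt{nL}$ and $\max\tilde N_i\lesssim L$. Hoeffding's inequality, conditional on the multiplicities, then bounds all partial sums of $(N_i-\tilde N_i)\varepsilon_i$ by $O(n^{1/4}L^{5/4})$.

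The i.i.d. vectors $(\tilde N_i^*\varepsilon_i,\tilde N_i^{**}\varepsilon_i)/\mathbb E\tilde N_1$ have variances $\sigma_\rho^2$ and correlation $\rho$. We use the following theorem of Zaitsev (1998). The first $n$ partial sums of centered i.i.d. vectors with a finite exponential moment can be coupled with Gaussian partial sums of the same covariance, with maximal error $O(L)$ outside an event of probability $O(n^{-2})$. [For $\rho=1$ apply it to one coordinate.]

It remains to replace the time $k/n$ by $y\in[y_{k-1},y_k]$. Their distance is $O(\sqrt{L/n})$, so the Brownian modulus of continuity bounds the change in $B$ by $O(n^{-1/4}L^{3/4})$ with the required probability. The total error in the noise part of $G$ is $O(n^{-3/4}L^{5/4})$, which proves (5.8). □

Let $(\hat a_v,\hat b_v)$ and $\hat c_v$ be the fitted node and its split in mass coordinates. Put $\hat w_v=\hat b_v-\hat a_v$ and $m_v=(\hat c_v-c_v)/\delta$. On $\Omega$, the bound on $Q$ gives $|U_v-m_v|\le\tau/\delta$.

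**Lemma 5.3** *Let $h\ge C_0(L/n)^{1/3}$ with $C_0$ large. On $\Omega$, every node of level $j<K$ is split at a maximizer of $\Delta_H$, and $|m_v|\lesssim L^{4/3}$. Nodes of level $j\le K$ belong to $\mathcal N$ and satisfy $\hat w_v\asymp2^{-j}$.*

*Suppose also that $\delta^{3/2}\le\tau'\le\tau$, and that (5.7) holds with $\tau'$ for all subintervals of $(\hat a_v,\hat b_v)$ of length at least $\delta$. Then*
$$|\hat c_v-c^0(\hat a_v,\hat b_v)|\lesssim(\tau')^{2/3}.\tag{5.10}$$

Proof: First consider a fitted node $(a,b)\in\mathcal N$ with $w^{3/2}\ge C_1\tau$, where $C_1$ is large. We have $\Delta_H=\Delta_F+\Delta_G$, and $|\Delta_G|\le2\tau$ by (5.7). By (5.5), the maximizer $\hat c$ of $|\Delta_H|$ maximizes $\Delta_H$. It satisfies $(\hat c-c^0)^2\lesssim\tau w^{1/2}\le w^2/C_1$, so it is central.

Now $\Delta_G(c)=q(c)\{(c-a)G(a,b)/w-G(a,c)\}$. At central points $q\asymp w^{-1/2}$ and $|q'|\lesssim w^{-3/2}$. Hence, for central $c,c'$,
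$$\Delta_G(c)-\Delta_G(c')=-q(c')G(c',c)+O(\tau'|c-c'|/w).\tag{5.11}$$
If $d=|\hat c-c^0|\ge\delta$, then (5.5) and (5.11) give $d^2\lesssim\tau'\sqrt d$. This proves (5.10) for such a node.

We now use induction on the level, with $\tau'=\tau$. For any fixed number of levels, the assertions follow from (5.6) and (5.10). At later levels, as long as $w^{3/2}\ge C_1\tau$, a child has length
$$\tfrac12w\big(1+O(w+\tau^{2/3}/w)\big)\in[w/3,\ 2w/3].$$
The relative errors have bounded sum along a branch. Thus $2^j\hat w_v$ stays between positive constants that do not depend on $C_0$. For large $C_0$, the condition $w^{3/2}\ge C_1\tau$ therefore holds through level $K$.

By (5.6), the largest displacement $e_j$ of an end point at level $j$ satisfies
$$e_{j+1}\le(1+C2^{-j})e_j+C\tau^{2/3}.$$
So $e_j\lesssim L\tau^{2/3}\asymp\delta L^{4/3}$. This keeps the nodes in $\mathcal N$ and completes the induction. □

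### Proof of Theorem 3.1

Let $(\lambda_v,\lambda'_v)$ be the gradient of $c^0$ at $(a_v,b_v)$, and put $\gamma_v=\kappa_v^{-2/3}$. Lemma 5.1 gives their stated expansions. The products of $\max(1,|\lambda_v|+|\lambda_v'|)$ along branches are bounded, so (3.1) implies
$$(\mathbb EM_v^2)^{1/2}\lesssim j+1\qquad\text{for } v \text{ of level } j.\tag{5.12}$$

For $v$ of level less than $J$, put
$$W_v(s)=-\delta^{-1/2}B(c_v,c_v+\delta s),\qquad |s|\le L^2.$$
These windows are disjoint, since the population splits are at least $c\delta L^{20}$ apart. Extend the pairs $(W_v^*,W_v^{**})$ independently to the whole line. By Brownian scaling, the largest maximizer of $W_v(s)-\kappa_v(s-\mu)^2$ is $\tilde V_v(\mu)=\gamma_vV_v(\mu/\gamma_v)$, where the pairs $(V_v^*,V_v^{**})$ are independent copies of $(V^*,V^{**})$.

Work on $\Omega$, apply Lemma 5.3 with $K=J$, and put $\hat\mu_v=\lambda_vm_{v^-}+\lambda'_vm_{v^+}$. Expand $\Delta_F$ to second order at $(a_v,b_v,c_v)$, using $\lambda_v=-\partial_a\partial_c\Delta_F/\partial_c^2\Delta_F$ and the analogous formula for $\lambda_v'$. Apply (5.11) and (5.8) to $\Delta_G$. Uniformly for $|s|\le L^2$, we obtain
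$$\frac{\Delta_H(\hat a_v,\hat b_v;c_v+\delta s)}{\sigma_\rho\,q(c_v)\delta^2}=\text{const}+W_v(s)-\kappa_v(s-\hat\mu_v)^2+O\Big(\frac{L^6\delta}{w_v}+L^{5/2}\sqrt{\frac{\delta}{w_v}}+n^{-1/30}\Big).$$
Here $q$ belongs to the population node, and the constant does not depend on $s$. The first error comes from Taylor's formula and the change in $q$, the second from (5.11), and the third from (5.8). Their sum is $O(L^{-15/2})$. Thus $m_v$ maximizes $W_v(s)-\kappa_v(s-\hat\mu_v)^2$ over the window to within $\epsilon^2$, where $\epsilon=L^{-3}$.

Outside an event of probability $O(n^{-2})$, all the points $\tilde V_v(\pm L^2/2)$ lie in the window. By monotonicity, so does $y=\tilde V_v(\hat\mu_v+\epsilon)$. Increasing $\mu$ by $\epsilon$ adds $2\kappa_v\epsilon s$ and a constant to the criterion. Comparing its values at $m_v$ and $y$ gives $0\ge-\epsilon^2+2\kappa_v\epsilon(m_v-y)$. Together with the symmetric argument,
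$$\tilde V_v(\hat\mu_v-\epsilon)-\frac{\epsilon}{2\kappa_v}\le m_v\le\tilde V_v(\hat\mu_v+\epsilon)+\frac{\epsilon}{2\kappa_v}.\tag{5.13}$$

Define intervals $[\underline M_v,\overline M_v]$ recursively by the two sides of (5.13). On the left, replace $\hat\mu_v$ by the minimum of $\lambda_vx+\lambda_v'x'$, with $x,x'$ in the intervals of $v^-,v^+$. On the right, use the maximum. By induction, these intervals always contain $M_v$, and they contain $m_v$ on the above events.

The intervals of $v^-$ and $v^+$ are independent of $\tilde V_v$. By (2.2), the expected lengths $l_v$ satisfy
$$l_v=|\lambda_v|l_{v^-}+|\lambda'_v|l_{v^+}+O(\epsilon).$$
Hence $l_v\lesssim J\epsilon\lesssim L^{-2}$. The exceptional events contribute $o(L^{-2})$, by $|U_v|\le1/\delta$ and (5.12). So does $U_v-m_v$ on $\Omega$. □

### Proof of Corollary 3.2

Fix a set $\mathcal I$ of consecutive indices in the order of $X$, with mean response $\bar Y_{\mathcal I}$. Let $\mathcal J$ consist of its $k$ smallest, or $k$ largest, members in an additional coordinate. Given the pairs $(X_i,Y_i)$, this is a uniform random subset of $\mathcal I$.

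The argument for (5.9), with a union bound over $O(n^{3+\gamma})$ choices, gives
$$\Big|\sum_{\mathcal J}N_i(Y_i-\bar Y_{\mathcal I})\Big|\lesssim\Big(L\sum_{\mathcal J}N_i\Big)^{1/2}$$
with probability $1-O(n^{-2})$, the constant now depending on $\gamma$. Thus a split in an additional coordinate lowers the residual sum of squares by $O(L)$. The best split in $X$ lowers it by at least $cnh^3\ge cC_0^3L$.

For large $C_0$, the tree therefore equals the one-dimensional tree with probability $1-O(n^{-2})$. Predictions are bounded, and all orders in Theorem 3.2 are at least $n^{-2/3}$, so the exceptional event is negligible. □

### Proof of Theorem 3.2

Let $\|\cdot\|$ be the $L^2$ norm over $x$ and all randomness. The asserted order of the bagged variance is
$$\mathcal V=h^2\min(K^{-1/2},t^{-1}).$$
Since $t\gtrsim L^{1/3}$ and $K\lesssim L$,
$$\mathcal V\gtrsim\delta^2L^{1/6},\qquad h^2/(Kt)=o(\mathcal V).\tag{5.14}$$
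All functions of $x$ below are bounded, so we may ignore $\Omega^c$. We write $\hat\theta$ for a tree grown on a resample, allowing $\rho=1$ except in statements about bagging.

*Step 1: a shifted sawtooth.* In the *shallow case* $t\ge L^{20}$, put $J=K$. In the *deep case* $t<L^{20}$, let $J$ be the largest integer with $2^{-J}\ge\delta L^{50}$. In that case $K\asymp L$ and $0<K-J\lesssim\log L$.

Number the population leaves $k=1,\dots,2^K$ from the left. Let $x_k$ be the right end of leaf $k$, and $\beta_k$ the mean of $f$ over it. For $k<2^K$, let $I_k$ be the interval between the midpoints of leaves $k$ and $k+1$. Its length $h_k$ and the jump $d_k=\beta_{k+1}-\beta_k$ are both of order $h$.

Suppose that leaf $k$ is the $i$th of the $D=2^{K-J}$ leaves under the level-$J$ node $v$. Put $z_k=i/D$ and
$$\Phi_k=\frac{\delta}{h_k}\big((1-z_k)U_{v^-}+z_kU_{v^+}\big),\qquad \Phi_{2^K}=0.$$
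With $\operatorname{saw}(y)=\frac12-y+\lfloor y\rfloor$, define
$$T(x)=d_k\operatorname{saw}\Big(\frac{x-x_k}{h_k}-\Phi_k\Big),\qquad x\in I_k,$$
and put $T=0$ on the two remaining half-leaves. We first analyze $T$, then compare it with the tree.

*Step 2: reduction to the chain.* Put $j_0=\lceil3\log_2K\rceil$, and fix a node $o$ of level $j_0$. At $o$ and its descendants, define $\tilde M_v$ by (3.1) with $(\lambda_v,\lambda_v',\gamma_v)$ replaced by $(\frac12,\frac12,\gamma_o)$. At the ancestors of $o$, put $\tilde M=M$.

The coefficients change by $O(2^{-j_0})$. Since $V_v$ is independent of both its arguments, (2.2) and (5.12) give
$$\mathbb E|M_v-\tilde M_v|\le\tfrac12\sum_\pm\mathbb E|M_{v^\pm}-\tilde M_{v^\pm}|+CK2^{-j_0}.$$
Thus $\mathbb E|M_v-\tilde M_v|\lesssim1/K$. Along branches from $o$, the pair $(\tilde M_{v^-},\tilde M_{v^+})/\gamma_o$ is exactly the chain of section 2.2. It has $j=J-j_0\asymp K$ steps, and $b\lesssim\log K$ by (5.12).

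For $k$ under $o$, define $\tilde\Phi_k$ like $\Phi_k$, with $\tilde M$ in place of $U$ and $h_o=2^{j_0-K}w_o$ in place of $h_k$. By Lemma 5.1, $h_k/h_o=1+O(2^{-j_0})$, except when $k$ is the last leaf under $o$. These exceptions form a fraction $2^{j_0-K}$ of the leaves. Theorem 3.1 now gives
$$\operatorname{ave}_k\mathbb E|\Phi_k-\tilde\Phi_k|\lesssim1/(Kt).$$

Let $\phi$ be a real function of period one, with supremum and variation over a period both $O(1)$, and with Fourier coefficients $\phi_l$. Its autocorrelation
$$A_\phi(y)=\int_0^1\phi(x)\phi(x+y)\,dx=\sum_l|\phi_l|^2e^{2\pi ily}$$
has Lipschitz constant $O(1)$. If $\Phi_k'$ is an independent copy of $\Phi_k$, it follows that
$$\begin{aligned}\operatorname{ave}_k\mathbb EA_\phi(\Phi_k^*-\Phi_k^{**})&=\sum_l|\phi_l|^2\bar\psi(l)+O(1/(Kt)),\\ \operatorname{ave}_k\mathbb EA_\phi(\Phi_k-\Phi_k')&=\sum_l|\phi_l|^2\bar\chi(l)+O(1/(Kt)).\end{aligned}\tag{5.15}$$
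Here $\bar\psi(l)$ and $\bar\chi(l)$ are the averages of $\psi_j(u)$ and $\chi_j(u)$ over $o$ and $z\in\{1/D,\dots,1\}$, at
$$u=s(1-z,z),\qquad s=2\pi l\,\delta\gamma_o/h_o,\qquad |s|\asymp|l|/t.$$
We have used that, for uniform $k$, the branch from $o$ to $v$ is uniform and independent of $(o,z_k)$.

*Step 3: moments of the sawtooth.* Take $\phi=\operatorname{saw}$, for which $\phi_0=0$ and $|\phi_l|=1/(2\pi|l|)$. Since $I_k$ is one full period,
$$\int_{I_k}\mathrm{Var}(\mathbb E^*T(x))\,dx=d_k^2h_k\,\mathbb E\big[A_\phi(\Phi_k^*-\Phi_k^{**})-A_\phi(\Phi_k-\Phi_k')\big].$$
The expectation on the right is nonnegative and vanishes for $k=2^K$. Also $d_k^2h_k\asymp h^3$. We use the elementary estimate
$$\sum_{l\ge1}l^{-2}\min(l^2K/t^2,1)\asymp\min(1,\sqrt K/t).$$
The terms with $l\le\max(1,t/\sqrt K)$ already give this order. For them $|s|\lesssim t^{-1}+K^{-1/2}\to0$, so the lower bound in Proposition 2.1(ii) applies. That proposition, (5.14) and (5.15) yield
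$$\mathrm{IVar}(\mathbb E^*T)\asymp\mathcal V,\qquad \mathrm{IVar}(T)\asymp\sqrt K\,\mathcal V.\tag{5.16}$$
The second relation is the same calculation with $\bar\psi$ replaced by one.

Clearly $\|T\|^2\asymp h^2$. In the deep case, the second line of (5.15) and Proposition 2.1(i) also give
$$ch^2e^{-CK/t^2}-o(\mathcal V)\le\|\mathbb ET\|^2\le Ch^2e^{-cK/t^2}+o(\mathcal V).\tag{5.17}$$
For the lower bound we keep only $l=1$, where $sb\to0$. The extra index $k=2^K$ contributes $O(h^3)=o(\mathcal V)$.

It remains to write $\hat\theta=f_n+T+r$, with $f_n$ deterministic and
$$\|r\|^2=o(\sqrt K\,\mathcal V),\qquad\|\mathbb E^*r\|^2=o(\mathcal V).\tag{5.18}$$

*Step 4: the shallow case.* By Lemma 5.3, each fitted split is within $\delta L^2=o(h)$ of its population value. By (5.7), the leaf values are $\beta_k+O(\delta L^2)$. So for almost every $x\in I_k$,
$$\hat\theta(x)=\beta_k+d_k\mathbb 1_{[x>x_k+h_k\Phi_k]}+O(\delta L^2).$$
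For $0<|y|<1$ we have $\operatorname{saw}(y)=\mathbb 1_{[y>0]}-\frac12-y$. Take
$$f_n(x)=\beta_k+d_k/2+d_k(x-x_k)/h_k$$
on $I_k$, and the population leaf values on the two remaining half-leaves. Then $r=O(\delta L^2)$. Since $\mathcal V=\delta^2t\ge\delta^2L^{20}$, this proves (5.18).

The squared distance from $\hat\theta$ to the population tree is $O(\delta^2L^4+h\delta L^2)=o(h^2)$. By Jensen's inequality the same holds for $\mathbb E^*\hat\theta$. The population tree has squared distance of order $h^2$ from $f$. Both mean squared errors are therefore of order $h^2$, as asserted, since $K/t^2\to0$.

*Step 5: the deep case.* Take $f_n=f$. Lemma 5.3 and (5.7) give $|r|\lesssim h+\tau/\sqrt h\lesssim h$ everywhere. Now $\mathcal V\gtrsim h^2L^{-20}$, so sets of measure $O(L^{-30})$ are negligible. We discard the intervals $I_k$ that come within $\delta L^2$ of an end of a population node of level $J$. Their total length is $O(L^{-30})$.

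Fix a node $v$ of level $J$. Its $\delta L^2$-neighborhood has length $O(\delta L^{50})$. Apply (5.8), and use Gaussian tail bounds for increments of $B$ between and within the cells of a grid of mesh $\delta$. Outside an event of probability $L^Ce^{-c(\log L)^2}=O(L^{-30})$, (5.7) then holds with $\tau'=\delta^{3/2}\log L$ for all intervals of length at least $\delta$ in this neighborhood, and for both resamples.

On this event, (5.6) and (5.10) put every split under $v$ within $O(\delta(\log L)^{2/3})$ of the midpoint of its fitted node. Put $R=(\log L)^2$ and $\hat h=\hat w_v/D$. There are $O(\log L)$ remaining levels, so the fitted splits are within $\delta R$ of the grid $\hat a_v+i\hat h$, in either system of coordinates.

The noise in a leaf mean is $O(\tau'/\sqrt h)=O(\delta R)$. Each leaf value is thus within $O(\delta R)$ of $f$ at the center of its grid cell. For $x$ in the fitted node and farther than $\delta R$ from the grid,
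$$\hat\theta(x)-f(x)=f'(x)\hat h\operatorname{saw}\big((x-\hat a_v)/\hat h\big)+O(\delta R).$$
For a retained $I_k$ under $v$ and $x\in I_k$, Lemmas 5.1 and 5.3 give
$$\hat h/h_k=1+O(L^{-48}),\qquad f'(x)\hat h/d_k=1+O(L^{-48}),\qquad \hat a_v+z_k\hat w_v=x_k+h_k\Phi_k+o(\delta).$$
The point $\hat a_v+z_k\hat w_v$ belongs to the grid and is within $O(\delta L^{20})$ of $x$. So the argument of the sawtooth above agrees, modulo one, with that in $T(x)$ up to $o(1/t)$. If $\phi$ is the indicator of the points within $2R/t$ of an integer, we conclude that
$$|r(x)|\lesssim\delta R+h\,\phi\big((x-x_k)/h_k-\Phi_k\big).\tag{5.19}$$
It follows that $\|r\|^2\lesssim\delta^2R^2+h^2R/t+o(\mathcal V)=o(\sqrt K\,\mathcal V)$.

For the bagged remainder use $\|\mathbb E^*r\|^2=\mathbb E\int r^*r^{**}\,dx$, and apply (5.19) to both factors:
$$\|\mathbb E^*r\|^2\lesssim\delta^2R^2+h^2\operatorname{ave}_k\mathbb EA_\phi(\Phi_k^*-\Phi_k^{**})+o(\mathcal V).$$
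Here $|\phi_l|\le4R/t$ and $\sum|\phi_l|^2=4R/t$. Proposition 2.1 gives $\bar\psi(l)\lesssim K^{-1/2}+e^{-cKl^2/t^2}$. By (5.15), the average is at most a constant times
$$\frac{R}{t\sqrt K}+\frac{R^2}{t^2}\Big(1+\frac t{\sqrt K}\Big)+\frac1{Kt}.$$
Hence
$$\|\mathbb E^*r\|^2\lesssim\delta^2R^2(1+t/\sqrt K)+o(\mathcal V)=o(\mathcal V),$$
by (5.14) and $R^2=o(\min(t,\sqrt K))$. This proves (5.18).

*Step 6: conclusion.* The square root of $\mathrm{IVar}$ is a seminorm bounded by $\|\cdot\|$. So (5.16) and (5.18) give all the variance assertions.

The mean squared errors in the shallow case were found in Step 4. In the deep case,
$$\mathrm{MSE}(\hat\theta_n)=\|T+r\|^2\asymp h^2,\qquad \mathrm{MSE}(\hat\theta_{n;B})=\|\mathbb E^*T+\mathbb E^*r\|^2\asymp\mathcal V+\|\mathbb ET\|^2.$$
If $t\le\sqrt K$, then $\mathcal V=h^2/\sqrt K$. If $t>\sqrt K$, both exponentials in (5.17) are of order one. In either case (5.17) gives the stated bounds. □
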